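# Order from Baskets: What Multi-Choice Data Reveal about Sequential Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

A receipt shows which items a customer bought, but not which she picked first. Sequential choice models, such as the Transformer Choice Net, are therefore trained on baskets put in a random order. We show that the order can instead be recovered from variation in the assortment. Our customers add items greedily to maximize a sum of item values minus a convex cost of basket size, and the values and costs may have any joint distribution. We give an explicit identity for their sequential choice probabilities in terms of their basket probabilities. It misses only the order among items that a customer would buy even from the full catalog, which no basket can reveal.

We then determine the statistical cost. Take a catalog of $n$ items, baskets of size at most $k$ with $2\le k\le n/4$, and a target assortment of size $3\le s\le n/2$. In the worst case, estimating the mean of a bounded sum of per-step scores to accuracy $\varepsilon$ takes on the order of $s\min(s,k)\,k^2\log^2(n/k)/\varepsilon^2$ customers. The lower bound holds for adaptive experiments. A non-adaptive design attains it up to a constant when $s\le k$, and up to a polylogarithmic factor otherwise. We also derive a corrected training loss for uniformly random assortments of varying size, and extend Falmagne's characterization of random utility to these multi-choice models.

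## 1 Introduction

Online retailers can record the sequence in which a customer fills her basket. Physical retailers see only the final basket. The sequence matters: if customers pick their most valued items first, it separates the items that drive a purchase from those that merely complete it.

Wang, Li and Talluri (2023) treat single, sequential and multiple choices with one network, the Transformer Choice Net (TCNet). It predicts the next item from the assortment and the set of items not yet chosen. To train it on baskets, they draw a random order for each basket. This is a valid way to fit basket probabilities, but the sequential model it produces describes the random order and need not describe the customers.

Without a behavioral assumption nothing better is possible. One might expect the same under utility maximization, as long as tastes are unrestricted and each customer is seen only once. In this paper we show otherwise, for customers with additive item values and a convex cost of basket size. We call such customers *separable*.

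Our contributions are the following.

- **Identification.** For any separable population, the multi-choice model and the sequential choice model determine each other, apart from the order within the basket that a customer buys from the full catalog. An explicit formula gives the correction to random-order training (Theorem 1). Moreover, once the catalog is large enough, the statistics of a purchase sequence that baskets determine are exactly those recorded by a sequential model of the TCNet form (Corollary 1).
- **The price of the missing order.** We find the worst-case number of baskets needed to estimate such a statistic (Theorem 2). The bounds match up to a constant when the assortment is no larger than the basket size bound, and up to a polylogarithmic factor otherwise. A basket of size $k$ has $k!$ orders, yet the price is polynomial in $k$ and in the assortment size, and polylogarithmic in the catalog size.
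- **Training.** Suppose assortments are uniformly random subsets of a large catalog, with suitably varying sizes. Then a corrected loss, computed from baskets alone, selects a near-best predictor of the true sequence from any finite class with bounded loss (Theorem 3).
- **Characterization.** We give explicit linear conditions that are necessary and sufficient for basket probabilities to come from a separable population (Theorem 4). For single choices they reduce to the theorem of Falmagne (1978).

## 2 Literature Review

**Sequential and multi-choice models.** Random orders are used for basket data by Ruiz et al. (2020) and Wang et al. (2023), and for general autoregressive models by Uria et al. (2014). Auriau et al. (2026) avoid the order by predicting a held-out item. Our customers include those who rank the items and buy up to a personal number of acceptable ones, as in Lin et al. (2022) and the multi-purchase logit of Bai et al. (2024). For a single customer this behavior is called responsive choice (Chambers and Yenmez 2018). Under a Plackett–Luce assumption, rankings can be estimated from unordered top sets (Khetan and Oh 2018). We know of no earlier result that recovers the order without restricting the distribution of tastes.

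**Identification in random utility.** Falmagne (1978) proves that the inequalities of Block and Marschak (1960) characterize single-choice random utility. Fiorini (2004) reproves this with network flows; see also Doignon and Saito (2022). Theorem 4 applies Fiorini's method to a different network. The exchange argument in Corollary 1(b) adapts the non-identification example of Fishburn (1998).

The closest work on subsets is the approval voting model of Falmagne and Regenwetter (1996), whose polytope is described by Doignon and Fiorini (2004). That model has one fixed menu, and the subset size is independent of the ranking. We allow any dependence and use variation across menus.

**Assortment experiments.** Removing one product to learn second choices is a standard idea (Blanchet et al. 2016, Conlon and Mortimer 2021). It gives information about items below those purchased. To see inside the basket, we combine it with adding products, using a counting argument familiar from reservoir sampling (Vitter 1985). Chierichetti et al. (2024) and Yu et al. (2026) study which assortments are needed to learn single-choice models.

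## 3 Problem Setup

### 3.1 Preliminaries on Choice Models

The catalog is $N=\{1,\dots,n\}$. We write $A+j$ for $A\cup\{j\}$ and $A-j$ for $A\setminus\{j\}$. Logarithms are natural unless a base is shown.

#### 3.1.1 Multi-Choice Model

A *multi-choice model* gives, for each assortment $A\subseteq N$, a distribution $\mathbb P(B\mid A)$ on the baskets $B\subseteq A$.

A *separable customer* has distinct real values $u_1,\dots,u_n$ and slot costs $\theta_1\le\dots\le\theta_n$ in $\mathbb R\cup\{+\infty\}$. No value equals a cost. From $A$ she buys the basket $c(A)$ that maximizes
$$\sum_{i\in B}u_i-\sum_{t=1}^{|B|}\theta_t .$$
She finds it greedily, taking items in decreasing order of value while the value exceeds the cost of the next slot.

Define the *limit* of item $i$ as $K_i=|\{t:\theta_t<u_i\}|$. With rank 1 for the most valued item of $A$,
$$i\in c(A)\iff i\in A\text{ and the rank of }i\text{ in }A\text{ is at most }K_i. \tag{1}$$
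The limits are nonincreasing along the ranking. Conversely, every ranking with nonincreasing limits in $\{0,\dots,n\}$ arises in this way: take $\theta_t=t$ and suitable $u_i\in(K_i,K_i+1)$.

A *separable population* is an arbitrary distribution over such customers. Its multi-choice model is $\mathbb P(B\mid A)=\mathbb P(c(A)=B)$. It is *$k$-bounded* if no basket has more than $k$ items.

#### 3.1.2 Sequential Choice Model

The *greedy sequence* $\sigma^*(S)$ lists $c(S)$ in decreasing order of value. One part of it is invisible to baskets. Call $F=c(N)$ the customer's *favorites*. They are her top $|F|$ items, their limits are at least $|F|$, and all other limits are at most $|F|$. By (1), lowering their limits to $|F|$ and permuting them changes no basket.

We therefore define the *revealed sequence* $\sigma(S)$ as $\sigma^*(S)$ with its initial segment $F\cap S$ shuffled uniformly. The two sequences coincide when $|F\cap S|\le1$.

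Let $q(D,i\mid S)$ be the probability that the first $|D|$ items of $\sigma(S)$ form the set $D$ and the next item is $i$. The probability of reaching $D$ is $r(D\mid S)=\sum_{i\in D}q(D-i,i\mid S)$, with $r(\emptyset\mid S)=1$. The population's *sequential choice model*, in the form used by TCNet, is
$$\mathbb P(i\mid C,S)=\frac{q(D,i\mid S)}{r(D\mid S)},\qquad D=S\setminus C,$$
at the states with $r(D\mid S)>0$. The remaining probability is that of stopping. Taking $C=S$ gives the *single-choice model* of first choices.

### 3.2 Learning Task

Fix a target assortment $S$ of size $s$. A *score* is a function of sequences of distinct items of $S$ that has the form
$$g(\sigma)=g_0+\sum_t g(\{\sigma_1,\dots,\sigma_{t-1}\},\sigma_t).$$
It is a *unit score* if $|g(\sigma)|\le1$ for every sequence of length at most $k$. We want to estimate
$$V(g)=\mathbb E\,g(\sigma(S)).$$

Each $q(D,i\mid S)$ is the mean of a unit score. The negative log-likelihood of a sequence under a sequential model with positive probabilities is also a score. Its stopping term depends only on the final set, so it can be written as a telescoping sum.

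If the sequences were observed, $O(1/\varepsilon^2)$ customers would suffice for a unit score. In our task, each customer is drawn independently, is offered one assortment, and reveals only her basket.

## 4 Recovering the Order

### 4.1 Displacement Mechanism

Add outside items to $S$ one at a time. The original purchases that are not favorites are pushed out of the basket, worst first. If we could follow one customer, this would reveal her order. Since we cannot, we need to read the displacements from aggregate basket probabilities. The following property makes that possible.

**Lemma 1.** *Fix a separable customer and an assortment $A$.*

*(a) If $j\notin c(A)$, then $c(A-j)=c(A)$.*

*(b) There is a replacement $\rho(A)$, which is either nothing or the best item of $A\setminus c(A)$, such that $c(A-j)=c(A)-j+\rho(A)$ for every $j\in c(A)$.*

*Proof.* Let $b=|c(A)|$. The top $b$ items of $A$ have limits at least $b$, and the others have limits at most $b$. Removing one of the others leaves the rest of them at ranks above $b$, which gives (a). After removing one of the top $b$, the other $b-1$ are still bought. The item that had rank $b+1$, if there is one, is now bought exactly when its limit is $b$. No lower item is bought. If $b=0$, let $\rho(A)$ be nothing. ∎

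### 4.2 The Order Identity

Let $G(D)$ be the average of $g$ over all orderings of $D\subseteq S$. This is the quantity that random-order training uses. For $j\in S\setminus D$, put
$$\kappa(D,j)=G(D+j)-G(D)-g(D,j).$$
The function $G$ is analogous to the potential of Hart and Mas-Colell (1989). Conditioning on the last item of a random ordering gives
$$\sum_{j\in E}\kappa(E-j,j)=0\qquad\text{for all }E\subseteq S. \tag{2}$$

For a basket $B\subseteq N$ and $j\in S$, define
$$\chi_j(B)=\begin{cases}|B\setminus S|\;\kappa(B\cap S,j)&j\notin B,\\0&j\in B.\end{cases}$$
Let $A_m$ consist of $S$ and a uniformly random $m$-subset of $N\setminus S$, drawn independently of the customer.

**Theorem 1.** *For every separable population, assortment $S$ and score $g$,*
$$V(g)=\mathbb E\,G(c(S))+\sum_{m=1}^{n-s}\frac1m\sum_{j\in S}\Big(\mathbb E\,\chi_j(c(A_m-j))-\mathbb E\,\chi_j(c(A_m))\Big). \tag{3}$$

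Each expectation on the right involves one basket of one customer. The first term is the random-order objective, and the sum is its exact correction. Appendix A proves the theorem and the following consequence.

**Corollary 1.** *(a) Two separable populations have the same multi-choice model if and only if they have the same sequential choice model, as defined in §3.1.2.*

*(b) Let $n\ge s+k$, and let $\psi$ be a function of sequences of at most $k$ distinct items of $S$. The multi-choice model determines $\mathbb E\,\psi(\sigma(S))$ across all $k$-bounded separable populations if and only if $\psi$ is a score.*

TCNet remembers the set of earlier choices and forgets their order. Part (b) shows that this is exactly the resolution that basket data support.

### 4.3 Remarks on the Identity

**The correction can be large.** Suppose everyone shares one ranking and buys her top $k$ items from $S$, where $s\ge k$. The greedy sequence is deterministic. The unrestricted minimizer of the random-order loss gives it probability $1/k!$, however much data is used.

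**Favorites.** For a unit score and a $k$-bounded population, $V(g)$ differs from $\mathbb E\,g(\sigma^*(S))$ by at most $2\,\mathbb P(|F\cap S|\ge2)$. If slot costs are constant, every purchase is a favorite and baskets say nothing about order. For random assortments from a large catalog the difference vanishes, as we use in §5.3.

**Some structure is needed.** Suppose a customer buys the best available item from each of two unrelated categories. No basket shows how she ranks items across the categories. Thus substitutability alone does not identify the order.

**First choices are much less informative than baskets.** Let the items with limit $k$ form a uniformly random even-sized subset of $\{1,\dots,k\}$, and give all other items limit zero. Let a second population use odd-sized subsets. One basket from the full catalog tells them apart. Their first-choice distributions agree if any of these $k$ items is missing, and otherwise are at total variation distance $2^{1-k}$. First choices therefore need $2^{\Omega(k)}$ customers.

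## 5 Sample Complexity

### 5.1 An Unbiased Estimator

Assume that $n>s$, the population is $k$-bounded and $g$ is a unit score. Put
$$k_m=\min(k,m),\qquad \Lambda=\sum_{m=1}^{n-s}\frac{k_m}{m}.$$
For $k\le n$ we have $\Lambda\le k(1+\log(n/k))$. If $|D|<k$, then both $G(D+j)$ and $G(D)+g(D,j)$ are averages of numbers in $[-1,1]$. Hence
$$|\chi_j(B)|\le 2k_m\qquad\text{whenever }B\subseteq A_m\text{ and }|B|\le k. \tag{4}$$

One customer gives an estimate $Z$ as follows, where $B$ is her basket.

1. With probability $1/2$, offer $S$ and return $Z=2G(B)$.
2. Otherwise draw $m$ with probability $k_m/(m\Lambda)$. Draw $A_m$, a uniform $j\in S$ and a fair sign. Offer $A_m-j$ if the sign is $+$ and $A_m$ if it is $-$. Return $Z=\pm4s\Lambda\,\chi_j(B)/k_m$ with that sign.

By (3) and (4),
$$\mathbb EZ=V(g),\qquad |Z|\le8s\Lambda. \tag{5}$$

The design does not depend on $g$. Each average over orderings can be replaced by one sampled ordering without affecting (5). So $Z$ needs at most two evaluations of $g$.

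### 5.2 The Price of the Missing Order

Let $T(n,s,k,\varepsilon)$ be the least number of customers with the following property. For every unit score, some procedure estimates $V(g)$ within $\varepsilon$, with probability at least $3/4$, under every $k$-bounded separable population. The procedure may depend on $g$ and may choose arbitrary assortments adaptively.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $s\ge3$, $k\ge2$, $n\ge\max(2s,4k)$ and $0<\varepsilon\le1/9$, and put $L=\log(n/k)$. Then*
$$c_1\,\frac{s\min\{s,k\}\,k^2L^2}{\varepsilon^2}\;\le\;T(n,s,k,\varepsilon)\;\le\;c_2\,\frac{s\min\{s,\;k\log^3(kL/\varepsilon)\}\,k^2L^2}{\varepsilon^2}.$$
*The upper bound is attained by a non-adaptive design that does not depend on $g$.*

The proof is in Appendix B. The factor $kL$ is the order of the number of times a basket of size $k$ changes as the catalog is added in random order. The factor $s\min\{s,k\}$ is the cost of learning which item was displaced. For $s\le k$ the estimator of §5.1 is optimal up to a constant. For $s$ much larger than $k$, it is better to remove many items at once and extrapolate.

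### 5.3 Training a Sequential Model on Baskets

When assortments are random, neither the full catalog nor deliberate stock-outs are needed, and we can target the greedy sequence itself. For a sequential choice model $f$, let
$$\ell(f)=\mathbb E\big[-\log f(\sigma^*(S)\mid S)\big].$$
Here $S$ is a uniformly random $s$-subset of $N$, and $f(\sigma\mid S)$ is the probability that $f$ produces $\sigma$ and then stops.

**Theorem 3.** *Let $s\ge2$, $k\ge1$ and $\varepsilon,\alpha\in(0,1)$, and suppose $n\ge\bar s:=\lceil2ks/\sqrt\varepsilon\,\rceil$. Let $\mathcal M$ be a finite class of sequential choice models such that $f(\sigma\mid S)\ge e^{-\Gamma}$ for all $f\in\mathcal M$, all $S$ of size $s$, and all sequences of at most $k$ distinct items of $S$.*

*There is an explicit distribution on $\{s,\dots,\bar s\}$ with the following property. Draw assortments independently, each with a size from this distribution and uniform given its size. For any $k$-bounded separable population, minimizing a corrected loss on*
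$$O\!\left(\frac{s^2k^2\log^2(s/\varepsilon)}{\varepsilon^2}\,\log\frac{2|\mathcal M|}{\alpha}\right)$$
*assortment–basket pairs gives $\hat f$ with $\ell(\hat f)\le\min_{f\in\mathcal M}\ell(f)+\varepsilon\Gamma$, with probability at least $1-\alpha$.*

The loss and the proof are in Appendix C. For feature-based TCNets whose weights occupy $W$ bits, $\log|\mathcal M|\le W$, and the bound does not involve $n$. The guarantee is statistical and does not address how to find the minimizer.

## 6 Characterization of Separable Multi-Choice Models

We now show that separability can be checked from the multi-choice model itself. For $B\subseteq U\subseteq N$, define the basket version of the Block–Marschak polynomial,
$$H(B,U)=\sum_{B\subseteq W\subseteq U}(-1)^{|U\setminus W|}\,\mathbb P\big(B\mid B\cup(N\setminus W)\big).$$
By Möbius inversion, these are the unique numbers with
$$\mathbb P(B\mid S)=\sum_{U:\,U\cap S=B}H(B,U)\qquad\text{for all }B\subseteq S. \tag{6}$$

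Call $H$ *additive* if, whenever $1\le b<|U|$, there are numbers $a_b(U,i)$ such that
$$H(B,U)=\sum_{i\in B}a_b(U,i)\qquad\text{for all }B\subseteq U\text{ with }|B|=b.$$
These numbers are unique, because the indicators of the $b$-subsets span $\mathbb R^U$. Given them, define for $b=n,n-1,\dots,1$ in turn
$$e_b(U,i)=a_b(U,i)-\frac{d_{b+1}(U)}{b}\qquad(|U|>b,\ i\in U), \tag{7}$$
$$d_b(U)=-\sum_{j\notin U}e_b(U+j,j)+\begin{cases}\mathbb P(U\mid N)&|U|=b,\\ d_{b+1}(U)+\sum_{i\in U}e_b(U,i)&|U|>b.\end{cases} \tag{8}$$

**Theorem 4.** *A multi-choice model comes from a separable population if and only if $H$ is additive and all the numbers $e_b(U,i)$ and $d_b(U)$ are nonnegative.*

The proof is in Appendix D. If baskets have at most one item, additivity is automatic and we recover Falmagne's theorem with an outside option. For larger baskets, additivity is a strong equality restriction: the $\binom{|U|}{b}$ values $H(\cdot,U)$ are generated by only $|U|$ numbers.

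## 7 Conclusion and Future Directions

For separable customers, baskets across assortments determine the sequential choice model up to the order among favorites. Recovering it from samples costs a polynomial factor, which Theorem 2 determines up to a polylogarithmic factor. The results are theoretical, the bounds are worst-case, and we have not tested the estimator on retail data.

**Interactions between items.** Separable customers have no complements, and their items compete only for slots. It remains to find which parts of the order are identified under richer bundle utilities.

**Limited assortment variation.** Theorem 3 assumes uniformly random assortments with a range of sizes. Sharp bounds for a given, narrower set of historical assortments would be useful in practice.

## Appendix A: Proofs for Theorem 1 and Corollary 1

### A.1 Theorem 1

By linearity it suffices to treat one customer. For $i\in S$, let $D_i$ be the set of items of $S$ that she ranks above $i$.

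*Step 1: the error of the random order.* The definition of $\kappa$ telescopes to
$$g(\sigma(S))=G(c(S))-\sum_t\kappa(\{\sigma_1,\dots,\sigma_{t-1}\},\sigma_t).$$
For $t\le|F\cap S|$, the item $\sigma_t$ is uniform in $\{\sigma_1,\dots,\sigma_t\}$ given that set. By (2), these terms have mean zero. Therefore
$$V(g)=G(c(S))-\sum_{i\in c(S)\setminus F}\kappa(D_i,i). \tag{9}$$

*Step 2: removing one item.* For any assortment $A$, put
$$\Phi(A)=\sum_{j\in S}\big(\chi_j(c(A-j))-\chi_j(c(A))\big).$$
By Lemma 1(a), only $j\in c(A)\cap S$ contribute, and for these $\chi_j(c(A))=0$. Let $E=(c(A)+\rho(A))\cap S$. By Lemma 1(b),
$$\Phi(A)=\big|(c(A)+\rho(A))\setminus S\big|\sum_{j\in c(A)\cap S}\kappa(E-j,j).$$
If $\rho(A)$ is not an item of $S$, the sum runs over all of $E$ and vanishes by (2). Otherwise it omits only $j=\rho(A)$. Hence
$$\Phi(A)=\begin{cases}-|c(A)\setminus S|\;\kappa(c(A)\cap S,\rho(A))&\rho(A)\in S,\\0&\text{otherwise.}\end{cases} \tag{10}$$

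*Step 3: adding items.* Let $j_1,\dots,j_{n-s}$ be a uniformly random ordering of $N\setminus S$, and take $A_m=S\cup\{j_1,\dots,j_m\}$. Say that $i\in S$ is *displaced at step $m$* if $i\in c(A_{m-1})\setminus c(A_m)$.

By Lemma 1, this happens exactly when $j_m\in c(A_m)$ and $\rho(A_m)=i$. If $\rho(A_m)=i$, then $c(A_m)\cap S=D_i$. Given $A_m$, the probability that $j_m\in c(A_m)$ is $|c(A_m)\setminus S|/m$. So (10) gives
$$\frac1m\,\mathbb E\,\Phi(A_m)=-\sum_{i\in S}\kappa(D_i,i)\,\mathbb P(i\text{ is displaced at step }m).$$

The rank of $i$ in $A_m$ is nondecreasing in $m$, and $A_{n-s}=N$. By (1), each item of $c(S)\setminus F$ is displaced exactly once, and no other item of $S$ is ever displaced. Summing over $m$ and comparing with (9) proves (3). ∎

### A.2 Corollary 1

(a) Theorem 1, applied to the indicator of one step, shows that the multi-choice model determines $q$ and hence the sequential model. Conversely, the sequential model determines $r$ and $q$ by induction on $|D|$. Then $\mathbb P(B\mid S)=r(B\mid S)-\sum_{j\in S\setminus B}q(B,j\mid S)$.

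(b) Theorem 1 gives sufficiency. For necessity, fix a $k$-set $F\subseteq N\setminus S$. For a sequence $\beta$ of at most $k$ items of $S$, let customer $[\beta]$ rank $F$ first and then $\beta$. She has limit $k$ on these items and limit zero on the others. Her revealed sequence on $S$ is $\beta$.

Let $\beta,\beta'$ be orderings of the same set $D$ with $|D|<k$, and let $i\in S\setminus D$. Compare the populations
$$\tfrac12[\beta i]+\tfrac12[\beta']\qquad\text{and}\qquad\tfrac12[\beta' i]+\tfrac12[\beta].$$
If $|A\cap(F\cup D)|\ge k$, appending $i$ does not affect the basket from $A$. Otherwise all of $A\cap(F\cup D)$ is bought, and the order of $D$ does not affect the basket. So the two populations have the same multi-choice model.

It follows that $\psi(\beta i)-\psi(\beta)=\psi(\beta'i)-\psi(\beta')$. Call this common value $g(D,i)$, and let $g_0$ be the value of $\psi$ on the empty sequence. Then $\psi=g$. ∎

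## Appendix B: Proof for Theorem 2

### B.1 Upper Bound

Since $L>1$, we have $\Lambda\le2kL$. By (5) and Chebyshev's inequality, $O(s^2k^2L^2/\varepsilon^2)$ customers suffice.

It remains to prove the other term of the minimum when $s\ge k$. The first term of (3) takes $O(1/\varepsilon^2)$ customers, so we estimate the correction $\sum_m\mathbb E\Phi(A_m)/m$. For now, fix the customer, $m$ and $A=A_m$.

*Removing many items.* Let $0<\delta\le\delta_0:=1/(4(k+1))$. Let $J$ contain each item of $S$ independently with probability $\delta$. Offer $A\setminus J$ and compute
$$Y=\sum_{j\in S}\xi_j\,\chi_j(c(A\setminus J)),\qquad \xi_j=\frac{\mathbf 1\{j\in J\}-\delta}{\delta}.$$
For any function $X$ of $J$,
$$\mathbb E[\xi_jX]=(1-\delta)\big(\mathbb E[X\mid j\in J]-\mathbb E[X\mid j\notin J]\big).$$
Summing over $j$ gives $\mathbb EY=\mathbb E\Phi(A\setminus J)=:\varphi(\delta)$. This is a polynomial in $\delta$, and we want $\varphi(0)=\Phi(A)$.

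*Second moment.* Scan $A$ in decreasing order of value until $k$ items outside $J$ have been found or $A$ is exhausted. The scan determines the basket. Given the scan, the unscanned $\xi_j$ are independent, with mean zero and variance at most $1/\delta$. By (4), their part of $Y$ has second moment at most $4k_m^2s/\delta$, and it is orthogonal to the scanned part.

Let $R$ be the number of scanned items in $J$. The scanned part is at most $2k_m(k+R/\delta)$ in absolute value. The variable $R$ is stochastically dominated by the number of failures before $k$ successes, with failure probability $\delta$. So
$$\mathbb ER^2\le\frac{k\delta+(k\delta)^2}{(1-\delta)^2}\le2k\delta .$$
Therefore
$$\mathbb EY^2\le4k_m^2\Big(\frac s\delta+2k^2+\frac{4k}\delta\Big)\le\frac{24k_m^2s}{\delta}. \tag{11}$$

*Coefficients of $\varphi$.* The coefficient of $\delta^t$ is
$$\sum_{I\subseteq S,\,|I|=t}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\Phi(A\setminus J).$$
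By (10), $\Phi(A\setminus J)$ depends only on the top $k+1$ items of $A\setminus J$, and it is at most $2k_m$ in absolute value.

Suppose $I$ contains an item $j$ outside the top $k+t$ of $A$. For every $J\subseteq I-j$, this item is outside the top $k+1$ of $A\setminus J$. The inner sum then cancels in pairs. So the coefficient is bounded in absolute value by
$$\binom{k+t}{t}2^t\cdot2k_m\le2k_m\big(2(k+1)\big)^t .$$
For $\delta\le\delta_0$, the terms of degree at least $r$ thus sum to at most $4k_m2^{-r}$ in absolute value.

*Extrapolation.* We use Richardson extrapolation at the nodes $\delta_l=\delta_0l^2/r^2$ for $l=1,\dots,r$. The Lagrange weights for evaluation at zero are
$$\lambda_l=\prod_{l'\ne l}\frac{l'^2}{l'^2-l^2},\qquad|\lambda_l|=\frac{2(r!)^2}{(r-l)!\,(r+l)!}\le2 .$$
They are exact for polynomials of degree below $r$. Hence
$$\Big|\varphi(0)-\sum_l\lambda_l\varphi(\delta_l)\Big|\le8r2^{-r}k_m. \tag{12}$$

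Now draw $m$ with probability $k_m/(m\Lambda)$, draw $A_m$, and draw $l$ uniformly. Run the experiment on a new customer with $\delta=\delta_l$, and return $\Lambda r\lambda_lY/k_m$.

By (12), the bias is at most $8r2^{-r}\Lambda$. This is at most $\varepsilon/2$ for $r=\lceil2\log_2(32\Lambda/\varepsilon)\rceil$. By (11), the second moment is at most
$$96\,\Lambda^2rs\sum_{l=1}^r\frac1{\delta_l}=O(sk\Lambda^2r^3).$$
Averaging $O(sk\Lambda^2r^3/\varepsilon^2)$ independent copies completes the upper bound.

### B.2 Lower Bound

We use Le Cam's two-point method (Tsybakov 2009, Chapter 2).

*Blocks.* Let $h=\min(\lfloor k/2\rfloor,\lfloor s/3\rfloor)$, and let $w$ be the largest odd power of 3 that is at most $s/h$. Then
$$w\ge3,\qquad h\ge\min(s,k)/5,\qquad hw\ge s/9 .$$
Choose $h$ disjoint blocks of size $w$ in $S$, and identify each with the field $\mathbb F_w$. For $a,a'$ in one block, let $\omega(a,a')$ be the quadratic character of $a'-a$.

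Since $w\equiv3\pmod4$, this is the matrix of the Paley tournament. It is skew-symmetric, its off-diagonal entries are $\pm1$, its rows sum to zero, and $\omega\omega^\top=wI-\mathbf 1\mathbf 1^\top$.

*The score.* Let $g_0=0$. Set $g(D,a')=(-1)^{|D|-1}\omega(a,a')$ if $D$ has at most one item in each block and contains an item $a$ in the block of $a'$. Otherwise set it to zero. A sequence has at most one nonzero step, so $g$ is a unit score.

*The populations.* Call the items of $N\setminus S$ *fillers*. Let $L'=\log((n-s)/k)$, so that $L'\ge L/2$. Each customer has an ordered list of items with limit $k$, and all her other items have limit zero.

For $\eta\in[0,1]$, generate a customer as follows. Give the fillers independent uniform positions in $[0,1]$. Independently for each block $l$, let $z_l$ be empty with probability $1/2$, and otherwise a uniform item of the block. Then toss a fair coin to choose between two kinds of customer.

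- A *plain* customer lists the nonempty $z_l$, followed by the fillers in increasing order of position.
- A *marked* customer picks a uniform block $\tau$ and discards $z_\tau$. Let $\zeta=(-1)^{|\{l\ne\tau:\ z_l\text{ nonempty}\}|}$. She draws an ordered pair $(a,a')$ of distinct items of block $\tau$ with probability
$$\frac{1+\eta\,\zeta\,\omega(a,a')}{w(w-1)} .$$
She lists the remaining nonempty $z_l$ and then the fillers. The items $a,a'$ are inserted consecutively among the fillers at an independent position $p$, which has density $1/(pL')$ on $[k/(n-s),1]$.

*The values differ.* Plain customers score zero. A marked customer who is offered $S$ buys all her listed items of $S$, since $h+1\le k$.

If $a'$ is a favorite, her whole sequence is shuffled. Swapping $a$ and $a'$ negates the score, so its mean is zero. If $a'$ is not a favorite, it comes last and the score is $\zeta\omega(a,a')$. Given $\tau$, the $z_l$ and the positions, this has mean $\eta$.

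The second case occurs whenever at least $k$ fillers precede $p$. That has probability at least $1/2$, because $p\ge k/(n-s)$ and a binomial variable with integer mean $k$ has median $k$ (Jogdeo and Samuels 1968). Thus
$$V_\eta\ge\eta/4,\qquad V_0=0. \tag{13}$$

*The baskets are close.* Fix any assortment $A$, and let it contain $m$ fillers. Given $B\cap S$, the fillers in the basket $B$ form a uniform subset of the offered ones, of size $\min(m,k-|B\cap S|)$. This holds for every $\eta$. So it suffices to compare the laws $P_\eta$ of $B\cap S$.

Let $J_l$ be the set of items of block $l$ missing from $A$, and let $\beta_l=|J_l|/w$. Let $y_l=z_l$ if $z_l$ is an item of $A$, and let $y_l$ be empty otherwise. The vector $y$ has a product law $Q=\prod_lQ_l$. Here $Q_l$ gives mass $1/(2w)$ to each offered item of the block and $(1+\beta_l)/2$ to the empty outcome. We identify $y$ with its set of items. A plain customer has $B\cap S=y$, so $P_0\ge Q/2$.

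Let $X$ be the number of offered fillers before position $p$. For $1\le x\le m$,
$$\mathbb P(X=x)\le\frac1{L'}\int_0^1\binom mxp^{x-1}(1-p)^{m-x}\,dp=\frac1{xL'}, \tag{14}$$
and the probability is zero for $x>m$.

A marked customer buys every nonempty $y_l$ with $l\ne\tau$. If she reaches the pair with no free slot, or with at least two, her purchase from the pair is symmetric in $(a,a')$. The term in $\eta$ then cancels by skew-symmetry.

With exactly one free slot, she buys the first offered item of the pair. The probability that neither is offered does not depend on $\eta$. Since the rows of $\omega$ sum to zero, the term in $\eta$ for buying an offered item $a$ is
$$\frac{\eta\,\zeta\,t_\tau(a)}{w(w-1)},\qquad t_\tau(a):=\sum_{a'\in J_\tau}\omega(a',a).$$
Set $t_\tau=0$ on the empty outcome.

Let $\psi_l(y_l)$ be the conditional mean, given $y_l$, of the sign that block $l$ contributes to $\zeta$. It equals $-1$ on an item and $(1-\beta_l)/(1+\beta_l)$ on the empty outcome. For an outcome $y$ with an item in block $\tau$, having exactly one free slot means $X=k-|y|$. Collecting the factors,
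$$P_\eta(y)-P_0(y)=Q(y)\,\frac{\eta\,\mathbb P(X=k-|y|)}{h(w-1)}\,\Psi(y),\qquad\Psi(y)=\sum_\tau t_\tau(y_\tau)\prod_{l\ne\tau}\psi_l(y_l). \tag{15}$$
Outcomes with two items in one block have the same probability for all $\eta$.

Zero row sums and skew-symmetry show that $t_\tau$ sums to zero over the offered items. So $\mathbb E_Q[t_\tau\psi_\tau]=0$, and the summands of $\Psi$ are orthogonal under $Q$. Also
$$\mathbb E_Qt_\tau^2\le\frac{w|J_\tau|}{2w}=\frac{w\beta_\tau}2,\qquad\mathbb E_Q\psi_l^2=\frac{1-\beta_l}{1+\beta_l}\le1-\beta_l .$$
Therefore
$$\mathbb E_Q\Psi^2\le\frac w2\sum_\tau\beta_\tau\prod_{l\ne\tau}(1-\beta_l)\le\frac w2 ,$$
because the last sum is the probability of exactly one success in independent trials.

We have $k-|y|\ge k-h\ge k/2$. Bounding the Kullback–Leibler divergence by the chi-square divergence, and using (14), (15) and $P_0\ge Q/2$, gives
$$\mathrm{KL}(P_\eta\|P_0)\le\frac{4\eta^2w}{k^2L'^2h^2(w-1)^2}\le\frac{9\eta^2}{k^2L'^2h^2w}\le\frac{405\,\eta^2}{s\min(s,k)\,k^2L'^2}. \tag{16}$$

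*Conclusion.* Take $\eta=9\varepsilon$. By (13), a procedure with accuracy $\varepsilon$ and success probability $3/4$ distinguishes the two populations. Its two transcript distributions are then at total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$.

The bound (16) holds for every assortment. By the chain rule, the divergence after $T$ adaptively chosen assortments is at most $T$ times that bound. This gives the stated lower bound. ∎

## Appendix C: Proof for Theorem 3

For $f\in\mathcal M$, the function $g_{f,S}(\sigma)=-\log f(\sigma\mid S)/\Gamma$ agrees with a unit score on sequences of length at most $k$.

Draw $S$ uniformly, and run the estimator of §5.1 with $m$ restricted to $1\le m\le\bar s-s$. Its normalizing constant is now
$$\bar\Lambda=\sum_{m\le\bar s-s}\frac{k_m}m=O(k\log(s/\varepsilon)).$$
Call the output $Z_f$, so that $|Z_f|\le8s\bar\Lambda$. The *corrected loss* of $f$ is the sample mean of $Z_f$.

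The law of the offered assortment is invariant under permutations of $N$. It is therefore uniform given its size, and its size lies in $\{s,\dots,\bar s\}$. This defines the size distribution in the theorem. Given a logged assortment with this law, draw $S$ and the other auxiliary variables from their conditional distribution given that assortment. The customer is independent of these variables, so this reproduces the law of $Z_f$.

To compute the mean, generate $S$ by first drawing a uniform $\bar s$-set $N'\subseteq N$ and then a uniform $s$-subset of $N'$. Drawing the added items from $N'\setminus S$ does not change the law of $(S,A_m)$. Theorem 1 for the catalog $N'$ shows that $\mathbb EZ_f$ is the mean score of the greedy sequence with the items of $c(N')\cap S$ shuffled.

The shuffle has no effect unless $|c(N')\cap S|\ge2$. Given $N'$ and the customer, this has probability at most $\binom k2(s/\bar s)^2$. Hence
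$$\big|\mathbb EZ_f-\ell(f)/\Gamma\big|\le(ks/\bar s)^2\le\varepsilon/4 .$$

By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ the stated sample size puts every corrected loss within $\varepsilon/4$ of its mean. Each is then within $\varepsilon/2$ of $\ell(f)/\Gamma$, and the claim follows. ∎

## Appendix D: Proof for Theorem 4

*The network.* The nodes are the pairs $(U,b)$ with $U\subseteq N$ and $0\le b\le|U|$. We call $b$ the level. There are two kinds of arcs:

- *item arcs* $(U-i,b)\to(U,b)$, for $i\in U$ and $1\le b<|U|$;
- *drop arcs* $(U,b)\to(U,b-1)$, for $b\ge1$.

The network is acyclic.

A customer with $F=\emptyset$ never buys. Any other customer defines a path that starts at $(F,|F|)$. She goes through her non-favorites of positive limit in decreasing order of value. For each such item $i$, the path drops to level $K_i$ and then adds $i$. At the end it drops to level zero.

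Conversely, every path from a node $(F,|F|)$ with $F\ne\emptyset$ to level zero comes from a customer. Rank $F$ first with limit $|F|$. Then rank the added items in order, each with the level at which it was added as its limit. Give the remaining items limit zero.

*Reading baskets from a path.* Fix $S$, and define the *slack* of $(U,b)$ as $b-|U\cap S|$. Along a path, the slack starts nonnegative, ends nonpositive, and falls by zero or one at each arc. So there is a first node $(U,b)$ with slack zero.

At this node, $U$ is an initial segment of the ranking. Its items have limits at least $b$, and all other items have limits at most $b$. By (1), $c(S)=U\cap S$.

A node of slack zero is the first one exactly when it is the starting node, is entered by a drop arc, or is entered by an item arc whose item is in $S$.

For a population, let $\hat e_b(U,i)$ be the probability of using the item arc into $(U,b)$ that adds $i$. Let $\hat d_b(U)$ be the probability of using the drop arc out of $(U,b)$. For $B\subseteq S$ with $|B|=b\ge1$, we obtain
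$$\mathbb P(B\mid S)=\mathbb P(F=B)+\sum_{U\supsetneq B,\ U\cap S=B}\Big(\hat d_{b+1}(U)+\sum_{i\in B}\hat e_b(U,i)\Big).$$
By the uniqueness in (6),
$$H(B,B)=\mathbb P(F=B),\qquad H(B,U)=\sum_{i\in B}\Big(\hat e_b(U,i)+\frac{\hat d_{b+1}(U)}b\Big)\quad\text{for }U\supsetneq B. \tag{17}$$

*Necessity.* By (17), $H$ is additive. By the uniqueness of $a_b$, the numbers $\hat e,\hat d$ satisfy (7). Conservation of flow at $(U,b)$ is (8). Downward induction on $b$ gives $e=\hat e\ge0$ and $d=\hat d\ge0$.

*Sufficiency.* Put the nonnegative numbers $e$ and $d$ on the arcs, and supply $\mathbb P(F\mid N)$ at $(F,|F|)$ for each $F\ne\emptyset$. By (8), flow is conserved at every node of positive level. A nonnegative flow on an acyclic network decomposes into weighted paths, which here run from the supplies to level zero.

Turn these paths into customers, and add mass $\mathbb P(\emptyset\mid N)$ of customers who never buy. This is a separable population. By (7) and (17), it has the given $H(B,U)$ for every $B\ne\emptyset$. By (6), it has the given probabilities of all nonempty baskets, and hence also of the empty basket. ∎
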